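\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{thm}{Theorem}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Th}{\mathrm{TH}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\mathrm{id}}
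\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle #2|}

\begin{document}

\title{Quantum channel fidelity of correlated erasures on large sites\\ via the Lov\'asz theta function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known general algorithms for the optimal fidelity of a quantum channel are efficient only when the message dimension and one side of the channel are fixed. We solve the problem in the opposite regime for arbitrarily correlated erasure noise, in which a random set of sites reaches the receiver. Join two erasure patterns by an edge when the surviving sets are disjoint. If the sites may have arbitrarily large dimension, then the achievable probabilities of heralded recovery are exactly the Lov\'asz theta body of this graph, for every message dimension $M\ge2$. The channel fidelity tends to the weighted Lov\'asz number as $M\to\infty$. For arbitrarily many uses of a zero-capacity erasure channel with large sites, we give a single-letter semidefinite program that determines the heralded success probability exactly and the fidelity up to $\mathrm O(1/M)$. The sizes of both programs depend only on the number of patterns. Finally, for every site dimension, including qubits, a correlated erasure channel has positive quantum capacity if and only if it is not antidegradable.
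\end{abstract}

\section{Introduction}

Given a description of a noisy channel, one would like to know how well the best code performs on it. For classical channels, Barman and Fawzi~\cite{BF18} showed that the optimal success probability can be approximated efficiently within a factor $1-e^{-1}$, and that a better factor is NP-hard. For a quantum channel $\cN$, the corresponding quantity is the channel fidelity $\F(\cN,M)$: the best fidelity with which half of an $M$-dimensional maximally entangled state can be sent through $\cN$.

Berta, Borderi, Fawzi and Scholz~\cite{BBFS22} gave a converging hierarchy of semidefinite programs (SDPs) for $\F(\cN,M)$. Chee, Ta and Vu~\cite{CTV23} used its symmetries to approximate $\F(\cN,M)$ in polynomial time, provided that $M$ and either the input or the output dimension are fixed. Good codes, however, usually need large systems on both sides of the channel. Some structure in the noise is then necessary, since even the optimal transmission of one bit through a general quantum channel is NP-hard to compute~\cite{DFKR25}.

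We consider erasure noise with arbitrary correlations. A message is spread over $n$ sites of dimension $d$. A set $T\subseteq[n]$, called the \emph{pattern}, is drawn from a distribution $\mu$, and the receiver obtains $T$ together with the sites in $T$. We write $\cN_{\mu,d}$ for this channel. It describes, for instance, storage on servers whose failures are dependent. Let $G$ be the graph on the support of $\mu$ in which disjoint patterns are adjacent. Every graph arises in this way.

The theory of quantum secret sharing~\cite{CGL99,Got00} says that, for large $d$, one code can correct a family of patterns perfectly if and only if the family is an independent set of $G$. This suggests protecting the most likely independent set and giving up on the other patterns. The success probability of that strategy is the weighted independence number $\alpha(G,\mu)$, which is NP-hard to compute. We show that the strategy is not optimal in general, and that the true optimum is easy to compute.

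\paragraph*{Main result and techniques}
A decoder is \emph{heralded} if it may declare failure, but must return the message essentially intact when it does not (Section~\ref{sec:aqec}). Let $J$ be the number of patterns, $\Delta$ the maximum degree of $G$, $\Th(G)$ its theta body and $\vartheta(G,\mu)$ its weighted Lov\'asz number. Our results are as follows.

\begin{thm}
Let $M\ge2$, and let $\mu$ be a distribution on subsets of $[n]$ with $\mu(\emptyset)<1$.
\begin{enumerate}
\item \emph{One use, large sites.} When $d$ is unrestricted, the achievable vectors of heralded recovery probabilities are exactly the points of $\Th(G)$. If $\mu(\emptyset)=0$, then
\[
\vartheta(G,\mu)\ \le\ \sup_{d}\F(\cN_{\mu,d},M)\ \le\ \Big(1+\frac{\Delta}{M}\Big)\vartheta(G,\mu).
\]
\item \emph{Many uses, any site dimension.} For every $d\ge2$, either $\cN_{\mu,d}$ is antidegradable or it has positive quantum capacity. Which case holds depends only on $\mu$, and is decided by one maximum flow computation.
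\item \emph{Many uses, large sites.} In the antidegradable case, an SDP with $J\times J$ matrices gives a number $\gamma=\gamma(\mu)\in(0,1/2]$ such that
\[
\gamma+\frac{1-\gamma}{M}\ \le\ \sup_{m,d}\F(\cN_{\mu,d}^{\otimes m},M)\ \le\ \gamma+\frac{1-\gamma}{\gamma M}.
\]
The supremum over $m$ of the achievable heralded success probability, with $d$ unrestricted, is exactly $\gamma$.
\end{enumerate}
\end{thm}

The three parts are Theorems~\ref{thm:one}, \ref{thm:capacity} and~\ref{thm:many}. If $\mu$ is uniform and $G$ is a vertex- and edge-transitive graph with at least one edge and no loop, we obtain the exact fidelity on large sites for every $M$ and every number of uses (Corollary~\ref{cor:transitive}). For example, place five sites on a ring and let a random pair of neighbouring sites survive. Then the optimal fidelity is
\[
\frac1M+\Big(1-\frac1M\Big)\frac1{\sqrt5}.
\]
Table~\ref{tab} lists further values. For general graphs, the ratio between $\vartheta$ and $\alpha$ can be $J^{1-o(1)}$~\cite{Fei97}.

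\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$n$ & Secret sharing, $\alpha(G,\mu)$ & Optimal heralded success, $\vartheta(G,\mu)$ & $\sup_d\F(\cN_{\mu,d},2)$\\ \hline
3 & 0.3333 & 0.3333 & 0.6667\\ \hline
5 & 0.4000 & 0.4472 & 0.7236\\ \hline
7 & 0.4286 & 0.4740 & 0.7370\\ \hline
9 & 0.4444 & 0.4845 & 0.7422\\ \hline
\end{tabular}
\caption{A uniformly random arc of $(n-1)/2$ sites survives on a ring of $n$ large sites.}
\label{tab}
\end{table}

The main step is a code for every feasible point of the SDP. A point of $\Th(G)$ gives a Gram matrix $\Gamma$ that vanishes on disjoint patterns. We would like to assign an optical mode to each pattern, with overlaps $\Gamma$, and to encode the message in one photon. The difficulty is locality, since $\Gamma$ need not be the Gram matrix of vectors supported on the respective patterns. We therefore realize $\Gamma$ as a matrix of \emph{commutators}. The entries of such a matrix can be set independently of each other: for two intersecting patterns, we put an oscillator at a common site and let one pattern use its position and the other its momentum. Positivity of $\Gamma$ then provides an entangled Gaussian state which is the vacuum of all these modes at once. The codewords are one-photon excitations of this state.

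The same construction applies when a receiver keeps an arbitrary algebra of observables on many copies of a system. The achievable region is then the theta body of the commutation graph (Theorem~\ref{thm:algebras}).

The results have two limitations. First, our one-use code has $\mathrm O(MJ^2\log(MJ/\epsilon))$ qubits per site for accuracy $\epsilon$, so its rate is small. We do not determine the optimal fidelity for a prescribed small $d$. Second, for general $\mu$ and finite $M$, the fidelity is determined only up to the stated terms of order $1/M$.

\paragraph*{Related work}
Semidefinite bounds on channel fidelity were developed in~\cite{LM15,BBFS22}, and their symmetry reductions in~\cite{CTV23,KZFB25,BP26}. When the patterns are pairwise disjoint, our problem is optimal cloning~\cite{Wer98,KKR09}. For the ordinary erasure channel, which is the case $n=1$, the capacity was found in~\cite{BDS97}. The closest recent work is by Castro-Landolt, Ahmed and Smith~\cite{CAS26}, who determined the limiting optimal fidelity of that channel in the antidegradable range. The weight that we give to the vacuum in Proposition~\ref{pro:codes}(b) is the optimal encoding parameter found there.

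Assigning a share to each pair of authorized sets goes back to work on the replication of information in spacetime~\cite{HM16}, and a continuous-variable version appears in~\cite{HNSS16}. Those codes concern recovery with certainty. Our converse follows the argument of Cabello, Severini and Winter~\cite{CSW14} that probabilities of exclusive quantum events lie in the theta body. Their realization of the theta body imposes no locality and transmits no message, so it does not give a code.

The many-use result is an analogue for $\vartheta$ of the formula for the independence ratio of categorical graph powers, proposed by Alon and Lubetzky~\cite{AL07} and proved by T\'oth~\cite{Tot14}. Its converse is a form of the Hoffman--Lov\'asz eigenvalue bound~\cite{Lov79}. Our proof of positive capacity uses the logarithmic singularity method of Siddhu~\cite{Sid21}; see also~\cite{SD22}.

\paragraph*{Organization}
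Section~\ref{sec:prelim} fixes the notation and the coding tasks. Section~\ref{sec:one} treats one use of the channel, and Section~\ref{sec:many} treats many uses. Section~\ref{sec:alg} contains the extension to algebras of observables. A truncation estimate is proved in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}

\subsection*{Basic notation}
We write $X\succeq Y$ if $X-Y$ is positive semidefinite, $\one$ for the all-ones vector, and $\langle X,Y\rangle=\tr X^\dagger Y$. The adjoint of a completely positive map $\cD$ is $\cD^*$. Logarithms are to base two. The reference system $R$ and the decoded system $\bar B$ have dimension $M$, and $\Phi$ is the projector onto $\ket\Phi=M^{-1/2}\sum_j\ket j\ket j$. On three such systems one has $\Phi_{R\bar B}\Phi_{R\bar B'}\Phi_{R\bar B}=M^{-2}\Phi_{R\bar B}$, and hence
\begin{equation}\label{eq:monogamy}
\|\Phi_{R\bar B}\Phi_{R\bar B'}\|=\frac1M,\qquad \Phi_{R\bar B}+\Phi_{R\bar B'}\preceq\Big(1+\frac1M\Big)I .
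\end{equation}

\subsection{Approximate quantum error correction for erasures}\label{sec:aqec}
Let $\mu$ be a distribution on subsets of $[n]$, with support $\cV$ of size $J$. The erasure channel on $(\CC^d)^{\otimes n}$ is
\[
\cN_{\mu,d}(\rho)=\bigoplus_{T\in\cV}\mu(T)\,\rho_T,\qquad \rho_T=\tr_{T^c}\rho .
\]
The \emph{disjointness graph} $G$ has vertex set $\cV$, with $T\sim T'$ when $T\cap T'=\emptyset$. The empty pattern, if present, carries a loop. To obtain a given simple graph, take one site for each vertex and one for each non-adjacent pair, and associate with a vertex the sites that involve it.

A code consists of an encoding channel $\cE$ from $\CC^M$ to the sites and, for each $T$, a decoder $\cD_T$ from the sites in $T$ to $\bar B$. Put
\[
\sigma_T=\big(\id_R\otimes(\cD_T\circ\tr_{T^c}\circ\,\cE)\big)(\Phi).
\]
If the decoders are channels, we write $F_T=\tr(\Phi\sigma_T)$. The channel fidelity is
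\[
\F(\cN_{\mu,d},M)=\max_{\cE,(\cD_T)}\ \sum_{T\in\cV}\mu(T)F_T .
\]

A \emph{heralded} decoder is completely positive and trace non-increasing, the missing trace being the probability of a declared failure. A vector $\eta\in[0,1]^\cV$ is \emph{achievable} if, for every $\epsilon>0$, there are a finite $d$, an encoder and heralded decoders such that
\begin{equation}\label{eq:achievable}
\|\sigma_T-\eta_T\Phi\|_1\le\epsilon\qquad\text{for all }T\in\cV .
\end{equation}
Its success probability is $\sum_T\mu(T)\eta_T$.

The channel $\cN_{\mu,d}^{\otimes m}$ is again an erasure channel, on $nm$ sites and with pattern distribution $\mu^{\otimes m}$. In its disjointness graph $G^m$, two sequences of patterns are adjacent if they are adjacent in every coordinate. The fidelity $\F(\cN_{\mu,d}^{\otimes m},M)$ is non-decreasing in $d$ and in $m$, so the suprema below are limits.

\subsection{The theta body}
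For a graph $G$ on $\cV$, the \emph{theta body} $\Th(G)$ consists of the vectors $\eta\in\RR^\cV$ for which there is a real symmetric matrix $Y$ with
\begin{equation}\label{eq:theta}
Y\succeq\eta\eta^{\mathsf T},\qquad Y_{vv}\le\eta_v\ \text{ for all }v,\qquad Y_{vw}=0\ \text{ for all }v\sim w .
\end{equation}
These conditions imply $0\le\eta_v\le1$, and $\eta_v=0$ at a loop. By increasing the diagonal of $Y$ we may assume $Y_{vv}=\eta_v$, which is the usual form of the definition. The weighted Lov\'asz number is
\[
\vartheta(G,\mu)=\max_{\eta\in\Th(G)}\sum_v\mu(v)\eta_v .
\]
It can be computed to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$~\cite{GLS88}. We will often use the following fact. If $\psi$ is a unit vector and the numbers $p_v=\langle\psi,\xi_v\rangle$ are real, then the real Gram matrix $(\operatorname{Re}\langle\xi_v,\xi_w\rangle)_{v,w}$ is at least $pp^{\mathsf T}$.

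\section{Channel fidelity for one use}\label{sec:one}

We first construct codes on oscillators, and pass to finite dimension afterwards. Let $\cF_M$ be the Fock space of $M$ modes, with vacuum $\ket{\mathrm{vac}}$ and one-photon states $\ket{1_j}$, $j\in[M]$. Identities between unbounded operators are understood on Schwartz functions.

\begin{lemma}\label{lem:modes}
Let $\cU$ be a family of at most $J$ nonempty patterns. Let $\Gamma\in\RR^{\cU\times\cU}$ be positive definite, with unit diagonal and $\Gamma_{TT'}=0$ for $T\sim T'$. One can place at most $MJ^2$ oscillators at the sites, and find a unit vector $\Omega$ and operators $a_{T,j}$ for $T\in\cU$, $j\in[M]$, such that
\begin{equation}\label{eq:ccr}
[a_{T,j},a_{T',k}]=0,\qquad [a_{T,j},a_{T',k}^\dagger]=\Gamma_{TT'}\delta_{jk},\qquad a_{T,j}\Omega=0 .
\end{equation}
Moreover, the Hilbert space of the sites in $T$ factors as $\cF_M\otimes\cH_T'$, in such a way that $a_{T,1},\dots,a_{T,M}$ are the annihilation operators of $\cF_M$.
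\end{lemma}

\begin{proof}
We describe the construction for one value of $j$. The full system is the tensor product of $M$ copies.

Let $L$ be the set of ordered pairs $(T,T')\in\cU^2$ with $T\cap T'\ne\emptyset$, including the pairs with $T=T'$. For each such pair, place an oscillator with coordinate $x_{(T,T')}$ at a site in $T\cap T'$. Define $L\times\cU$ matrices $\sA$ and $\sB$ by their columns
\[
\sA_T=\sum_{T':\,(T,T')\in L}e_{(T,T')},\qquad \sB_T=\sum_{T':\,(T',T)\in L}\Gamma_{T'T}\,e_{(T',T)} .
\]
Both $\sA_T$ and $\sB_T$ are supported on oscillators located in $T$. The supports of $\sA_T$ and $\sB_{T'}$ can meet only at $(T,T')$. Since $\Gamma$ vanishes on the pairs outside $L$, we get
\[
\sA^{\mathsf T}\sB=\Gamma .
\]
On $L^2(\RR^L)$ set
\begin{equation}\label{eq:a}
a_T=\frac{\sA_T\cdot x+\sB_T\cdot\nabla}{\sqrt2}.
\end{equation}
Then $[a_T,a_{T'}]=\frac12(\Gamma_{T'T}-\Gamma_{TT'})=0$ and $[a_T,a_{T'}^\dagger]=\frac12(\Gamma_{TT'}+\Gamma_{T'T})=\Gamma_{TT'}$.

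Let $P$ be the orthogonal projector onto the orthogonal complement of the range of $\sB$, and put
\begin{equation}\label{eq:Sigma}
\Sigma=\sA\Gamma^{-1}\sA^{\mathsf T}+P .
\end{equation}
If $x^{\mathsf T}\Sigma x=0$, then $x=\sB z$ for some $z$ and $0=\sA^{\mathsf T}x=\Gamma z$, so $x=0$. Thus $\Sigma$ is positive definite. Since $\Sigma\sB=\sA$, the normalized Gaussian $\Omega(x)\propto\exp(-x^{\mathsf T}\Sigma x/2)$ is annihilated by every $a_T$.

Finally, fix $T$ and consider only the oscillators located in $T$. As $\sA_T\cdot\sB_T=1$, we can choose linear coordinates for them such that the first is $q=\sA_T\cdot x$ and the others vanish on $\sB_T$. In these coordinates $a_T=(q+\partial_q)/\sqrt2$, which gives the factorization.
\end{proof}

The next lemma shows that few levels of each oscillator are needed.

\begin{lemma}\label{lem:truncate}
In Lemma~\ref{lem:modes}, suppose that $\Gamma\succeq\delta I$, and let $0<\delta,\epsilon<1$. There is a channel at each site, with outputs supported on a subspace of dimension $d$ satisfying
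\[
\log d=\mathrm O\big(MJ^2\log(MJ/(\delta\epsilon))\big),
\]
such that the product of these channels moves every state on $R\otimes\operatorname{span}\{\Omega,\ a_{T,j}^\dagger\Omega\}$ by at most $\epsilon$ in trace norm.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{pro:codes}
Let $\eta\in\Th(G)$, $M\ge2$ and $0<\epsilon<1$. The following codes exist with $\log d=\mathrm O(MJ^2\log(MJ/\epsilon))$.
\begin{enumerate}
\item[(a)] A code with heralded decoders that satisfies~\eqref{eq:achievable}.
\item[(b)] For any given $g\in(0,1]$, a code with $F_T\ge g+(1-g)/M-\epsilon$ for all $T$ with $\eta_T\ge g$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\cU=\{T:\eta_T>0\}$. We may assume that $\cU$ is nonempty, and the patterns outside it simply declare failure. Take $Y$ as in~\eqref{eq:theta} with $Y_{TT}=\eta_T$, put $\delta=\epsilon/2$, and define on $\cU$
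\[
\Gamma_{TT'}=(1-\delta)\frac{Y_{TT'}}{\sqrt{\eta_T\eta_{T'}}}+\delta\, I_{TT'},\qquad r_T=\sqrt{(1-\delta)\eta_T}.
\]
Then $\Gamma\succeq\delta I$, and Lemma~\ref{lem:modes} applies. Also $\Gamma\succeq rr^{\mathsf T}$, so $r^{\mathsf T}\Gamma^{-1}r\le1$. Set
\[
y=\frac{\Gamma^{-1}r}{\sqrt{r^{\mathsf T}\Gamma^{-1}r}},\qquad\beta=\Gamma y,\qquad \psi_j=\sum_{T\in\cU}y_T\,a_{T,j}^\dagger\Omega .
\]
We have $y^{\mathsf T}\Gamma y=1$. By~\eqref{eq:ccr}, the vectors $\Omega,\psi_1,\dots,\psi_M$ are orthonormal and
\begin{equation}\label{eq:key}
a_{T,k}\psi_j=\beta_T\,\delta_{jk}\,\Omega,\qquad \beta_T\ge\sqrt{(1-\delta)\eta_T}.
\end{equation}
Fix $T\in\cU$ and use the factor $\cF_M$ available at the sites in $T$. Since all $a_{T,k}$ annihilate $\Omega$, we can write $\Omega=\ket{\mathrm{vac}}\otimes\chi_T$, where $\chi_T$ is a unit vector on the remaining systems. From $\bra{1_k}=\bra{\mathrm{vac}}a_{T,k}$ and~\eqref{eq:key},
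\begin{equation}\label{eq:photon}
(\bra{1_k}\otimes I)\psi_j=\beta_T\,\delta_{jk}\,\chi_T .
\end{equation}

(a) Encode $\ket j$ as $\psi_j$. The decoder for $T$ applies the contraction $\sum_k\ketbra{k}{1_k}$ to $\cF_M$ and discards the rest. By~\eqref{eq:photon}, $\sigma_T=\beta_T^2\Phi$. By declaring additional failures at random, we obtain $\sigma_T=(1-\delta)\eta_T\Phi$. Now follow the encoder by the channels of Lemma~\ref{lem:truncate}, with accuracy $\epsilon/2$, and restrict the decoders to the resulting finite-dimensional spaces.

(b) Here the vacuum serves as one of the logical levels. Let $g'=(1-\delta)g$ and $t=1/(1+(M-1)g')$. For $k\in[M]$ define
\[
V_k\ket k=\sqrt t\,\Omega,\qquad V_k\ket j=\sqrt{\frac{1-t}{M-1}}\,\psi_j\quad(j\ne k).
\]
Then $\sum_kV_k^\dagger V_k=I$. The encoder applies the instrument with Kraus operators $V_k$ and writes the classical outcome $k$ at every site. The decoder for $T$ reads $k$ and applies to $\cF_M$ a channel that has
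\[
K_k=\ketbra{k}{\mathrm{vac}}+\sum_{j\ne k}\ketbra{j}{1_j}
\]
as one of its Kraus operators. To bound $F_T$ from below, keep only this Kraus operator and project the remaining systems onto $\chi_T$. By~\eqref{eq:photon},
\[
F_T\ge\sum_{k=1}^M\Big|\frac1M\sum_{j=1}^M(\bra j\otimes\bra{\chi_T})(K_k\otimes I)V_k\ket j\Big|^2
=\frac1M\Big(\sqrt t+\sqrt{(1-t)(M-1)}\,\beta_T\Big)^2 .
\]
If $\eta_T\ge g$, then $\beta_T\ge\sqrt{g'}$. As $1-t=(M-1)g't$, the right-hand side is at least
\[
\frac tM\big(1+(M-1)g'\big)^2=g'+\frac{1-g'}M .
\]
Applying Lemma~\ref{lem:truncate} for each outcome $k$ finishes the proof.
\end{proof}

For the converse, purify the encoded state to a unit vector $\psi$ on $R$, the sites and an environment. When the decoders are channels, define
\begin{equation}\label{eq:xi}
E^T_{jk}=\cD_T^*(\ketbra jk),\qquad \Pi_T=(\id_R\otimes\cD_T^*)(\Phi)=\frac1M\sum_{j,k}\ketbra jk_R\otimes E^T_{jk},\qquad \xi_T=\Pi_T\psi .
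\end{equation}

\begin{lemma}\label{lem:overlap}
We have $\langle\psi,\xi_T\rangle=F_T$ and $\|\xi_T\|^2\le F_T$. If $T\sim T'$, then $|\langle\xi_T,\xi_{T'}\rangle|\le\sqrt{F_TF_{T'}}/M$.
\end{lemma}

\begin{proof}
The first two claims follow from the definition and $0\preceq\Pi_T\preceq I$. If $T\sim T'$, both decoders can be applied together. This produces a state $\omega$ on $R\bar B\bar B'$ with
\[
\langle\xi_T,\xi_{T'}\rangle=\tr(\omega\,\Phi_{R\bar B}\Phi_{R\bar B'})=\big\langle\Phi_{R\bar B}\sqrt\omega,\ (\Phi_{R\bar B}\Phi_{R\bar B'})\,\Phi_{R\bar B'}\sqrt\omega\big\rangle .
\]
The bound follows from~\eqref{eq:monogamy} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:one}
For every family of patterns and every $M\ge2$, the set of achievable vectors, with $d$ unrestricted, is $\Th(G)$. If $\mu(\emptyset)=0$ and $G$ has maximum degree $\Delta$, then
\[
\vartheta(G,\mu)\le\sup_d\F(\cN_{\mu,d},M)\le\Big(1+\frac\Delta M\Big)\vartheta(G,\mu).
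\]
\end{theorem}

\begin{proof}
Every point of $\Th(G)$ is achievable by Proposition~\ref{pro:codes}(a). Completing the heralded decoders to channels gives the lower bound on the fidelity.

Conversely, suppose that~\eqref{eq:achievable} holds. Let $P_T=\cD_T^*(I)$ and $p_T=\langle\psi,P_T\psi\rangle$, so that $|p_T-\eta_T|\le\epsilon$. For $T\sim T'$, applying both decoders gives a positive operator $\omega$ on $R\bar B\bar B'$ with trace $q=\langle P_T\psi,P_{T'}\psi\rangle$. Since $\tr_{\bar B'}\omega\preceq\sigma_T$, we have $\tr\,\omega(I-\Phi_{R\bar B})\le\epsilon$, and likewise for $\bar B'$. Adding these inequalities and using~\eqref{eq:monogamy} gives $(1-1/M)q\le2\epsilon$, so $0\le q\le4\epsilon$.

Thus the real Gram matrix of the vectors $P_T\psi$ is at least $pp^{\mathsf T}$, has diagonal at most $p$, and has entries in $[0,4\epsilon]$ on adjacent pairs. A limit point of these matrices as $\epsilon\to0$ satisfies~\eqref{eq:theta}. Hence $\eta\in\Th(G)$.

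For the upper bound on the fidelity, let $f=(F_T)_T$ and $s=\Delta/M$. Let $Y^0$ be the real Gram matrix of the vectors $\xi_T$. Let $C$ agree with $Y^0$ on adjacent pairs and vanish elsewhere. By Lemma~\ref{lem:overlap}, for every real vector $x$,
\[
x^{\mathsf T}Cx\le\frac1M\sum_{(T,T'):\,T\sim T'}\frac{x_T^2F_T+x_{T'}^2F_{T'}}2\le s\sum_Tx_T^2F_T .
\]
Therefore $Y=Y^0-C+s\diag(f)$ satisfies $Y\succeq Y^0\succeq ff^{\mathsf T}$. It vanishes on adjacent pairs, as there is no loop, and $Y_{TT}\le(1+s)F_T$. The matrix $Y/(1+s)^2$ now shows that $f/(1+s)\in\Th(G)$.
\end{proof}

\begin{remark}
Suppose that $\emptyset\notin\cV$. No-cloning gives $\sum_{T\in\cU}\eta_T\le1$ for every pairwise disjoint family $\cU$, and random choices among perfect secret sharing schemes give the convex hull of the independent sets. The theta body lies between these two polytopes, and it equals either of them if and only if $G$ is a perfect graph~\cite{GLS88}. So for every imperfect $G$ there are constraints on recovery beyond these no-cloning inequalities, and there are codes beyond mixtures of perfect schemes.
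\end{remark}

\section{Channel fidelity for many uses}\label{sec:many}

Throughout this section $\mu(\emptyset)<1$. Let $D=\diag(\mu)$ and consider the program
\begin{equation}\label{eq:sdp}\tag{$\mathrm{SDP}(\mu)$}
\begin{split}
\lambda(\mu)=\min_{\lambda,\,W}\quad&\lambda\\
\text{s.t.}\quad&W\in\RR^{\cV\times\cV}\text{ symmetric},\qquad W\one=\mu,\\
&W_{TT'}=0\quad\text{whenever }T\cap T'\ne\emptyset,\\
&-\lambda D\preceq W\preceq D .
\end{split}
\end{equation}
A \emph{disjoint coupling} of $\mu$ is a random pair $(T,T')$ with both marginals equal to $\mu$ and $T\cap T'=\emptyset$. If one exists, its symmetrized probability matrix $W$ is entrywise nonnegative and is feasible with $\lambda=1$, because $D\pm W$ is diagonally dominant.

In that case the minimum is attained, by compactness. It is positive, since the row of $W$ at a nonempty pattern has zero diagonal entry and positive sum, so that $W\not\succeq0$. We then define
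\[
\gamma(\mu)=\frac{\lambda(\mu)}{1+\lambda(\mu)}\in(0,1/2].
\]

We start with bounds that hold for all $m$ and $d$.

\begin{lemma}\label{lem:hoffman}
Let $(\lambda,W)$ be feasible for \ref{eq:sdp} with $\lambda\le1$, and let $\gamma=\lambda/(1+\lambda)$. For all $m,d\ge1$ and $M\ge2$,
\[
\vartheta(G^m,\mu^{\otimes m})\le\gamma,\qquad \F(\cN_{\mu,d}^{\otimes m},M)\le\gamma+\frac{1-\gamma}{\gamma M}.
\]
If $W$ is entrywise nonnegative, then $\F(\cN_{\mu,d}^{\otimes m},M)\le\gamma+(1-\gamma)/M$.
\end{lemma}

\begin{proof}
The matrix $K=D^{-1/2}WD^{-1/2}$ has its spectrum in $[-\lambda,1]$. This interval is closed under multiplication, so $(\lambda,W^{\otimes m})$ is feasible for $\mu^{\otimes m}$. It therefore suffices to treat $m=1$. The unit vector $\sqrt\mu$ is an eigenvector of $K$ with eigenvalue $1$, and hence
\begin{equation}\label{eq:spectral}
W\succeq(1+\lambda)\mu\mu^{\mathsf T}-\lambda D .
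\end{equation}
If $(\eta,Y)$ satisfies~\eqref{eq:theta} and $\bar\eta=\sum_T\mu(T)\eta_T$, then $0=\langle W,Y\rangle\ge(1+\lambda)\bar\eta^2-\lambda\bar\eta$. Thus $\bar\eta\le\gamma$.

Now take a code with average fidelity $F$, and put $S=\sum_{T,T'}W_{TT'}\langle\xi_T,\xi_{T'}\rangle$. By~\eqref{eq:spectral} and Lemma~\ref{lem:overlap},
\begin{equation}\label{eq:S}
S\ge(1+\lambda)F^2-\lambda F .
\end{equation}
If $W$ is nonnegative, the same lemma gives $S\le\sum_{T,T'}W_{TT'}(F_T+F_{T'})/(2M)=F/M$. Together with~\eqref{eq:S}, this yields $F\le\gamma+(1-\gamma)/M$.

When $W$ has entries of both signs, we use the commutation of the decoders directly. Write $\psi=\sum_l\ket l_R\otimes\varphi_l$. For $T\sim T'$ the operators $E^T_{jk}$ and $E^{T'}_{kl}$ of~\eqref{eq:xi} commute, so
\[
\langle\xi_T,\xi_{T'}\rangle=\frac1{M^2}\sum_{j,k,l}\langle\varphi_j,E^T_{jk}E^{T'}_{kl}\varphi_l\rangle=\frac1{M^2}\sum_{j,k,l}\langle E^{T'}_{lk}\varphi_j,E^T_{jk}\varphi_l\rangle=\frac1{M^2}\langle U\zeta_{T'},\zeta_T\rangle .
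\]
Here $\zeta_T=\sum_{j,k,l}\ket{j,k,l}\otimes E^T_{jk}\varphi_l$, and $U$ is the unitary that exchanges the first and third indices. The Schwarz inequality for $\cD_T^*$ gives $(E^T_{jk})^\dagger E^T_{jk}\preceq E^T_{kk}$, and $\sum_kE^T_{kk}=I$. Hence $\|\zeta_T\|^2\le M$. Since $\|K\otimes U\|\le1$,
\[
S\le\frac1{M^2}\sum_T\mu(T)\|\zeta_T\|^2\le\frac1M .
\]
With~\eqref{eq:S}, this reads $F(F-\gamma)\le(1-\gamma)/M$, which implies the stated bound.
\end{proof}

\subsection{Positive quantum capacity}

If no disjoint coupling exists, the fidelity tends to one, even with one qubit per site. We use the coding theorem~\cite{Dev05}: the quantum capacity $Q(\cN)$ is at least the coherent information $H(\cN(\rho))-H(\cN^c(\rho))$ of any input $\rho$. Here $H$ is the von Neumann entropy and $\cN^c$ is the complementary channel.

\begin{theorem}\label{thm:capacity}
Let $d,M\ge2$. If $\mu$ has a disjoint coupling, then $\cN_{\mu,d}$ is antidegradable and $\F(\cN_{\mu,d}^{\otimes m},M)\le(M+1)/(2M)$ for all $m$. Otherwise $Q(\cN_{\mu,d})>0$, and so $\F(\cN_{\mu,d}^{\otimes m},M)\to1$.
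\end{theorem}

\begin{proof}
The complementary channel outputs $T$ and the sites in $T^c$. Given a disjoint coupling, the environment can sample $T'\subseteq T^c$ conditionally on $T$, forget $T$, and keep only the sites in $T'$. This simulates $\cN_{\mu,d}$. The fidelity bound is Lemma~\ref{lem:hoffman} with $\lambda=1$ and nonnegative $W$.

Suppose that no disjoint coupling exists. By the max-flow min-cut theorem, there is $\cU\subseteq\cV$ with
\[
\delta:=\mu(\cU)-\mu(\partial\cU)>0,
\]
where $\partial\cU$ is the set of patterns in $\cV$ that are disjoint from some member of $\cU$. In particular $\emptyset\notin\cU$. Call a subset of $[n]$ \emph{authorized} if it contains a member of $\cU$. For $T$ drawn from $\mu$, the set $T$ is authorized with probability at least $\mu(\cU)$, whereas $T^c$ is authorized with probability exactly $\mu(\partial\cU)$.

Let $\cZ$ be the nonempty family of maximal unauthorized sets. Write $\ket{\one_Z}$ for the basis state of $n$ qubits given by the indicator of $Z$. Let $\tau$ and $\phi$ be the projectors onto
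\[
|\cZ|^{-1/2}\sum_{Z\in\cZ}\ket{\one_Z}\qquad\text{and}\qquad\ket{1\cdots1},
\]
respectively. We compare their marginals on a set $X\subseteq[n]$.

If $X$ is authorized, no $Z\in\cZ$ contains $X$, so $\tau_X$ and $\phi_X$ have orthogonal supports. If $X$ is unauthorized, choose $Z\in\cZ$ containing it. Any $Z'\in\cZ$ that agrees with $Z$ outside $X$ is contained in $Z$, and so equals $Z$ by maximality. Projecting the sites in $X^c$ onto the indicator of $Z\setminus X$ therefore shows that $\tau_X\succeq\phi_X/|\cZ|\succeq2^{-n}\phi_X$.

Take the input $\rho=(1-t)\tau+t\phi$. As $\phi_X$ is pure,
\[
\chi(X):=H(\rho_X)-(1-t)H(\tau_X)=\min_\sigma\big[(1-t)\mathrm D(\tau_X\|\sigma)+t\,\mathrm D(\phi_X\|\sigma)\big]\ge0,
\]
where $\mathrm D$ is the relative entropy. If $X$ is authorized, $\chi(X)$ equals the binary entropy $h(t)$. Otherwise, the choice $\sigma=\tau_X$ gives $\chi(X)\le tn$. Since $\tau$ is pure, $H(\tau_T)=H(\tau_{T^c})$, and the coherent information is
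\[
\sum_T\mu(T)\big(\chi(T)-\chi(T^c)\big)\ge\delta\,h(t)-tn\ge t\big(\delta\log(1/t)-n\big).
\]
For $t=2^{-1-n/\delta}$, the last expression equals $\delta t>0$.
\end{proof}

\subsection{The optimal fidelity at zero capacity}

We now show that the bound of Lemma~\ref{lem:hoffman} on $\vartheta$ is asymptotically tight. The constraint $W\preceq D$ was needed to take tensor powers. In the dual program it contributes a second positive semidefinite matrix, which enters with the wrong sign for a point of the theta body. On many copies, we can remove this matrix by an entrywise division.

\begin{lemma}\label{lem:powers}
Suppose that $\mu$ has a disjoint coupling, and let $0<g<\gamma(\mu)$. There are sets $\cU_m\subseteq\cV^m$ with $\mu^{\otimes m}(\cU_m)\to1$ such that the vector equal to $g$ on $\cU_m$ and to zero elsewhere lies in $\Th(G^m)$.
\end{lemma}

\begin{proof}
Put $\ell=g/(1-g)<\lambda(\mu)$. The compact convex set $\{W:-\ell D\preceq W\preceq D\}$ does not meet the nonempty affine space defined by the linear constraints of \ref{eq:sdp}. Hence there is a symmetric matrix $C$ such that $\langle C,W\rangle$ equals a constant $b$ on the affine space and exceeds $b$ on the compact set. The first property means that
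\[
C=C^0-z\one^{\mathsf T}-\one z^{\mathsf T},\qquad b=-2\sum_T\mu(T)z_T,
\]
for some vector $z$ and some matrix $C^0$ that vanishes on adjacent pairs.

Write $C=P^+-P^-$, where $D^{1/2}P^\pm D^{1/2}$ are the positive and negative parts of $D^{1/2}CD^{1/2}$. The minimum of $\langle C,W\rangle$ on the compact set is $-\ell\langle P^+,D\rangle-\langle P^-,D\rangle$. We have thus found $P^\pm\succeq0$ with
\begin{gather}
P^+_{TT'}=-\big(z_T+z_{T'}-P^-_{TT'}\big)\qquad\text{for }T\sim T',\label{eq:dual1}\\
\sum_T\mu(T)\big(2z_T-P^-_{TT}-\ell P^+_{TT}\big)>0.\label{eq:dual2}
\end{gather}

For sequences $v=(T_1,\dots,T_m)$ and $w=(T_1',\dots,T_m')$, define
\[
\bar P^\pm_{vw}=\frac1m\sum_iP^\pm_{T_iT_i'},\qquad\bar z_v=\frac1m\sum_iz_{T_i},\qquad \Lambda_{vw}=\bar z_v+\bar z_w-\bar P^-_{vw}.
\]
The matrices $\bar P^\pm$ are positive semidefinite. Let $\cU_m=\{v:\Lambda_{vv}>\ell\bar P^+_{vv}\}$. By~\eqref{eq:dual2} and the law of large numbers, $\mu^{\otimes m}(\cU_m)\to1$.

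For $v,w\in\cU_m$, positivity of $\bar P^-$ gives $\Lambda_{vw}\ge(\Lambda_{vv}+\Lambda_{ww})/2>0$. Consequently
\[
\frac1{\Lambda_{vw}}=\int_0^\infty e^{-s\bar z_v}\,e^{s\bar P^-_{vw}}\,e^{-s\bar z_w}\,ds .
\]
By the Schur product theorem the integrand is a positive semidefinite matrix. So are the matrices with entries $1/\Lambda_{vw}$ and $\bar P^+_{vw}/\Lambda_{vw}$. On $\cU_m$ set
\[
Y_{vw}=g^2\Big(1+\frac{\bar P^+_{vw}}{\Lambda_{vw}}\Big).
\]
Then $Y\succeq g^2\one\one^{\mathsf T}$ and $Y_{vv}\le g^2(1+1/\ell)=g$. If $v\sim w$, averaging~\eqref{eq:dual1} over the coordinates gives $\bar P^+_{vw}=-\Lambda_{vw}$, so $Y_{vw}=0$. Extending $Y$ by zero verifies~\eqref{eq:theta}.
\end{proof}

\begin{theorem}\label{thm:many}
Suppose that $\mu(\emptyset)<1$ and that $\mu$ has a disjoint coupling. Let $\gamma=\gamma(\mu)$ and $M\ge2$. With $d$ unrestricted, the optimal heralded success probability for $m$ uses is at most $\gamma$, and it tends to $\gamma$ as $m\to\infty$. Moreover,
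\[
\gamma+\frac{1-\gamma}M\le\sup_{m,d}\F(\cN_{\mu,d}^{\otimes m},M)\le\gamma+\frac{1-\gamma}{\gamma M}.
\]
The first inequality is an equality if \ref{eq:sdp} has an entrywise nonnegative optimal solution.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:one}, the optimal heralded success probability is $\vartheta(G^m,\mu^{\otimes m})$. It is at most $\gamma$ by Lemma~\ref{lem:hoffman}, and it tends to $\gamma$ by Lemma~\ref{lem:powers}. The upper bounds on the fidelity are those of Lemma~\ref{lem:hoffman}. For $g<\gamma$, Lemma~\ref{lem:powers} and Proposition~\ref{pro:codes}(b) give
\[
\sup_d\F(\cN_{\mu,d}^{\otimes m},M)\ge\mu^{\otimes m}(\cU_m)\Big(g+\frac{1-g}M\Big).
\]
Let $m\to\infty$ and then $g\to\gamma$.
\end{proof}

For sufficiently symmetric noise, a single use already reaches this value.

\begin{corollary}\label{cor:transitive}
Let $\mu$ be uniform on $\cV$. Suppose that $G$ has no loop and is vertex- and edge-transitive, with degree $\Delta\ge1$ and least adjacency eigenvalue $-\theta$. Then, for all $m\ge1$ and $M\ge2$,
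\[
\sup_d\F(\cN_{\mu,d}^{\otimes m},M)=\frac1M+\Big(1-\frac1M\Big)\frac{\theta}{\Delta+\theta}.
\]
\end{corollary}

\begin{proof}
The adjacency matrix divided by $\Delta J$ is nonnegative and feasible for \ref{eq:sdp}, with $\lambda=\theta/\Delta\le1$. Lemma~\ref{lem:hoffman} gives the upper bound. For a regular edge-transitive graph and uniform $\mu$, Lov\'asz~\cite[Theorem~9]{Lov79} showed that $\vartheta(G,\mu)=\theta/(\Delta+\theta)$. Averaging an optimal point over the automorphisms of $G$ puts the constant vector with this value in $\Th(G)$. Proposition~\ref{pro:codes}(b) then gives the lower bound for $m=1$, and hence for all $m$.
\end{proof}

For the rings in Table~\ref{tab}, $G$ is the cycle of length $n$, with $\Delta=2$ and $\theta=2\cos(\pi/n)$.

\section{Erasure of arbitrary observables}\label{sec:alg}

The description of heralded recovery does not depend on a fixed division into sites. Let $\cA_v$, $v\in\cV$, be finitely many unital $*$-algebras of operators on a finite-dimensional space $\cH$. The message is encoded into $\cH^{\otimes s}$, and receiver $v$ may use any heralded decoder whose adjoint takes values in $\cA_v^{\otimes s}$. Achievability is defined by~\eqref{eq:achievable}, with $s$ unrestricted.

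This model includes a projective measurement in a basis that the sender does not know, and uniform Pauli noise from a subgroup that the sender does not know. The same $v$ applies to all $s$ copies, and the receiver knows it. The \emph{commutation graph} has $v\sim w$ when $\cA_v$ and $\cA_w$ commute elementwise, so that abelian algebras carry loops.

\begin{theorem}\label{thm:algebras}
For every $M\ge2$, the set of achievable vectors, with $s$ unrestricted, is the theta body of the commutation graph.
\end{theorem}

\begin{proof}
If $v\sim w$, the map $X\otimes X'\mapsto\cD_v^*(X)\cD_w^*(X')$ is completely positive, so the two decoders can be applied together. This is all that the converse in Theorem~\ref{thm:one} used.

For achievability, take $\Gamma$, $\beta$, $\Omega$ and $\psi_j$ as in Proposition~\ref{pro:codes}. There is one oscillator for each $j$ and each ordered non-adjacent pair $(v,w)$ in the support of $\eta$. By~\eqref{eq:a}, its position is used only by $v$, and its momentum only by $w$. We simulate it on a block of $s$ copies of $\cH$ by the Holstein--Primakoff approximation~\cite{HP40}.

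Choose Hermitian $X\in\cA_v$ and $Y\in\cA_w$ with $[X,Y]\ne0$, and a unit vector $e$ with $\langle e,[X,Y]e\rangle\ne0$. After a real rescaling and scalar shifts, this expectation equals $i$, and $Xe,Ye\in e^\perp$. Identify the symmetric subspace of $\cH^{\otimes s}$ with the states of at most $s$ particles in the Fock space over $e^\perp$. Let $c(\cdot)$ and $\hat n$ be the annihilation and number operators of that space. On the symmetric subspace,
\[
X_s:=\frac1{\sqrt s}\sum_{l=1}^sX^{(l)}=c(Xe)^\dagger\sqrt{1-\hat n/s}+\sqrt{1-\hat n/s}\;c(Xe)+\frac{\tilde X}{\sqrt s},
\]
where $\tilde X$ is the second quantization of the compression of $X$ to $e^\perp$. The same formula holds for $Y_s$.

It follows that, on each vector with boundedly many particles, every polynomial in $X_s,Y_s$ converges to the same polynomial in
\[
\hat x=c(Xe)+c(Xe)^\dagger,\qquad \hat p=c(Ye)+c(Ye)^\dagger .
\]
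Since $[\hat x,\hat p]=i$, a linear canonical transformation makes these the position and momentum of one oscillator. Put the other oscillators of the block in their ground states.

Now do this for all blocks. The vectors $\Omega$ and $\psi_j$ are Schwartz vectors, a property preserved by linear canonical transformations. Their truncations to bounded particle number therefore converge, together with their images under any fixed polynomial in the canonical operators. Let $a_{v,k}$ now denote the operator~\eqref{eq:a} with each $x$ replaced by the corresponding $X_s$, and each derivative by the corresponding $iY_s$. It belongs to the tensor power of $\cA_v$. Put $N_v=\sum_ka_{v,k}^\dagger a_{v,k}$.

In the oscillator model, \eqref{eq:ccr} and~\eqref{eq:key} give $N_v(N_v-1)\psi_j=0$. We truncate the vectors, then take $s$ large, and finally orthonormalize. This gives orthonormal codewords $\psi_j'$ and a unit vector $\Omega'$ in finite dimension, for which all the norms
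\[
\|a_{v,k}\psi_j'-\beta_v\delta_{jk}\Omega'\|\qquad\text{and}\qquad\|N_v(N_v-1)\psi_j'\|
\]
are as small as we wish.

Let $f(x)=\max\{1,x\}^{-1/2}$ and $S_v=\sum_k\ket k\otimes a_{v,k}f(N_v)$. Then $S_v^\dagger S_v=N_vf(N_v)^2\preceq I$. Applying $S_v$ and discarding the second factor is thus a heralded decoder, and its adjoint takes values in the tensor power of $\cA_v$. Since $x(f(x)-1)^2\le x^2(x-1)^2$ for all $x\ge0$,
\[
\Big\|S_v\psi_j'-\sum_k\ket k\otimes a_{v,k}\psi_j'\Big\|\le\|N_v(N_v-1)\psi_j'\| .
\]
Hence $S_v\psi_j'$ is arbitrarily close to $\beta_v\ket j\otimes\Omega'$. We conclude as in Proposition~\ref{pro:codes}(a).
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:truncate}}\label{app}

\begin{proof}
We first bound the matrix $\Sigma$ of~\eqref{eq:Sigma}. The columns of $\sA$ have disjoint supports and norm at most $\sqrt J$. The same holds for $\sB$, because $|\Gamma_{TT'}|\le1$. Thus $\|\sA\|,\|\sB\|\le\sqrt J$, and $\Sigma\preceq(1+J/\delta)I$.

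If $x^{\mathsf T}\Sigma x=1$, then $\|Px\|\le1$ and $\|\Gamma^{-1/2}\sA^{\mathsf T}x\|\le1$. Write $x=Px+\sB z$. Multiplying by $\sA^{\mathsf T}$ gives $z=\Gamma^{-1}(\sA^{\mathsf T}x-\sA^{\mathsf T}Px)$, and so
\[
\|x\|\le1+\sqrt{J/\delta}+J/\delta\le3J/\delta .
\]
With $\kappa=9J^2/\delta^2$, we conclude that $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$.

Let $x_j$ and $p_j$ be the vectors of positions and momenta in the $j$-th copy of the construction. The Hamiltonian
\[
\mathsf H=\sum_{j=1}^M\big(x_j^{\mathsf T}\Sigma x_j+p_j^{\mathsf T}\Sigma^{-1}p_j\big)
\]
has ground state $\Omega$, with eigenvalue $M|L|$. Each vector $a_{T,j}^\dagger\Omega=\sqrt2\,(\sA_T\cdot x_j)\Omega$ has eigenvalue $M|L|+2$. The ordinary total photon number of the oscillators is at most $\frac12\sum_j(\|x_j\|^2+\|p_j\|^2)$, which is at most $\kappa\mathsf H/2$ as a quadratic form. Its expectation in any state covered by the lemma is therefore at most $\kappa MJ^2$.

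Let $c=\lceil8\kappa MJ^2/\epsilon^2\rceil$. At each site, perform the two-outcome projective measurement that tests whether all its oscillators have fewer than $c$ photons, and reset the site to its ordinary vacuum if not. The output is supported on a subspace of dimension at most $c^{MJ^2}$. By Markov's inequality, all sites pass with probability at least $1-\epsilon^2/8$. A pure input thus has fidelity at least $(1-\epsilon^2/8)^2\ge1-\epsilon^2/4$ with the output, and so is within $\epsilon$ of it in trace norm. Mixed inputs follow by convexity.
\end{proof}

\end{document}
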